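# On the limits of strain integrability for optimal designs of strained multi-material devices

Claude

*Autonomous unpublished manuscript*

**Abstract** The analysis of topology optimization problems for strained devices rests on a Meyers estimate: the strain of every admissible design lies in $L^q$ for some $q>2$. Here it is shown that global optimality need not improve this estimate substantially. The available phases are assumed to include a stressor and two isotropic materials without prestress whose stiffness ratio is at most $\delta\le 1/500$. We treat the perimeter-regularized problem in dimensions $d=2,3$ and the phase-field problem in dimension $d=3$. In each case we construct a square integrable, unbounded target, smooth away from one point, for which the strain of every global minimizer lies outside $L^q$, where $1/2-1/q=11\sqrt\delta/d$. The order $\sqrt\delta$ is optimal when $\delta$ is comparable to the overall stiffness ratio. In three dimensions the optimal displacements are unbounded. Moreover, near these minimizers the control-to-state mapping of the phase-field problem is not Hölder continuous in $H^1$ with any exponent above $22\sqrt\delta$, although in the plane it is continuously differentiable.

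**Keywords** Topology optimization · Elasticity · Phase-field · Perimeter penalization · Higher integrability · Laminates

## 1 Introduction

In a strained photonic device, the strain is generated by the arrangement of the materials alone. Adam et al. (2018) posed the search for the best arrangement as a topology optimization problem, regularized either by the perimeter of the phases or by a Ginzburg–Landau energy. Their analysis is carried out for a planar cross-section and starts from an estimate of the type introduced by Meyers (1963): the strains of all admissible designs are bounded in $L^q$ for some $q>2$. From this they deduce that the control-to-state mapping is locally Lipschitz and continuously differentiable on $H^1$, which permits Hilbert space algorithms. In three dimensions, the available theory works in $H^1\cap L^\infty$ instead; see Blank et al. (2014), Blank and Rupprecht (2017) and Blank and Urmann (2025).

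It is natural to hope for more at an optimal design, since the regularization suppresses fine structure. For scalar perimeter-penalized problems of energy type this hope is justified: the optimal state is $C^{0,1/2}$ whatever the contrast (Ambrosio and Buttazzo 1993; Lin 1993; see Arroyo-Rabasa 2016 for a related theory for systems). For a spectral phase-field problem, Garcke et al. (2024) assume that the optimal states lie in $W^{1,4}$. They remark that only an exponent slightly above 2 can be proved by the known estimates, and they point to the example of De Giorgi (1968).

That example has a prescribed anisotropic coefficient. The sharp scalar examples of Milton (1986), Faraco (2003) and Astala et al. (2008) also concern prescribed coefficients, as do the recent estimates and examples of Lan (2026) for critical Sobolev coefficients. None of them says whether an optimizer would ever select such a coefficient.

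We show that it can be forced to. Let the phases include a stressor, an isotropic solid without prestress, and an isotropic ersatz material without prestress that is softer by a factor $\delta\le1/500$. The results are as follows.

1. If $c_1$ and $c_2$ are the ellipticity bounds, then every admissible strain lies in $L^{q_0}$ with $1/2-1/q_0=c_\Omega\sqrt{c_1/c_2}$ (Lemma 2).
2. Consider the perimeter problem with $d=2,3$ or the phase-field problem with $d=3$. Each objective of Adam et al. (2018) with bounded data has a linear perturbation, with an $L^2$ density, for which no global minimizer has its strain in $L^{q_1}$, where $1/2-1/q_1=11\sqrt\delta/d$. For $d=3$ all optimal displacements are then unbounded. The density can be supported in any ball where the material is not prescribed, and its norm tends to zero with the regularization parameter (Theorem 1).
3. For the phase-field problem with $d=3$, the control-to-state mapping is not Hölder continuous with any exponent above $22\sqrt\delta<1$ in any $H^1$-neighborhood of such a minimizer (Theorem 2).

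Thus, when $c_1/c_2$ is comparable to $\delta$, the best exponent valid for all optimal designs has the same order $2+\Theta(\sqrt\delta)$ as the best exponent for arbitrary designs. The density that we construct is unbounded near one point, but it does not enter the state equation. For the phase-field problem in the plane, or at low contrast, every $L^2$ density gives an optimal strain that is locally Hölder continuous where the material is not prescribed (Lemma 9).

The construction combines De Giorgi's radial field with a laminate that has a prescribed soft mode, an idea due to Milton and Cherkaev (1995). The main difficulty is to make this structure globally optimal without knowing the minimizers. We show that a strain concentrator can be inserted into an arbitrary design at a controlled cost, and then build the objective by a gliding hump argument.

Section 2 describes the model, and Sect. 3 contains existence and a priori estimates. The concentrator is built in Sect. 4, and the theorems are proved in Sect. 5.

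## 2 Model

We use the model of Adam et al. (2018, Sect. 2), now with $d\in\{2,3\}$.

### 2.1 Forward problem

Let $\Delta:=\{\phi\in\mathbb R^N\mid \phi\ge0,\ \sum_i\phi_i=1\}$. Its vertices represent the pure materials. For a measurable design $\varphi:\Omega\to\Delta$, the displacement $u=S(\varphi)\in H_0^1(\Omega,\mathbb R^d)$ is determined by

$$\int_\Omega \mathbb C(\varphi)e(u):e(v)\,dx=\int_\Omega F(\varphi):e(v)\,dx\quad\text{for all }v\in H^1_0(\Omega,\mathbb R^d).\tag{1}$$

Here $e(u)$ is the symmetric gradient, $\mathbb C$ the elasticity tensor and $F$ the prestress.

### 2.2 Optimization problem

Admissible designs satisfy $\varphi_i=1$ on given sets $\Pi_i$. We consider two choices of the admissible set $\mathscr G_{ad}$ and the regularization $\mathscr R$.

**(P)** The design belongs to $BV(\Omega,\mathbb R^N)$ and takes values in the vertices of $\Delta$. The functional $\mathscr R(\varphi)$ is the sum of the perimeters of the sets $\{\varphi_i=1\}$ in $\Omega$.

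**(GL)** The design belongs to $H^1(\Omega,\mathbb R^N)$ and takes values in $\Delta$. For a fixed $\varepsilon>0$,
$$\mathscr R(\varphi):=\int_\Omega\frac\varepsilon2|\nabla\varphi|^2+\frac1{2\varepsilon}\varphi\cdot(1-\varphi)\,dx.$$

Given $\alpha>0$, $\gamma\in\mathbb R$, an open set $D\subset\Omega$ and $y\in L^2(\Omega)$, the problem reads

$$\min_{\varphi\in\mathscr G_{ad}}\ \mathscr J_y(\varphi):=\gamma\int_D(\operatorname{div}u)^2dx-2\int_\Omega y\operatorname{div}u\,dx+\alpha\mathscr R(\varphi),\qquad u=S(\varphi).\tag{2}$$

### 2.3 Remarks on the objective

Since $\operatorname{div}u=\operatorname{tr}e(u)$, problem (2) contains all three objectives of Adam et al. (2018, Eq. (12)). Up to a constant, $\gamma=1$ and $y=e_d\chi_D$ give the tracking functional $\int_D|\operatorname{tr}e(u)-e_d|^2dx$. The pairs $(\gamma,y)=(-1,0)$ and $(0,\chi_D/2)$ give the two functionals that maximize the strain in $D$. In the tracking case, a perturbation of $y$ inside $D$ is simply a change of the target $e_d$.

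## 3 Existence and a priori estimates

### 3.1 Existence of an optimal design

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices. A tensor is a symmetric linear operator on $\mathbb S$. We write $\mathbb A[E]:=\mathbb AE:E$ and order tensors as quadratic forms. Our assumptions are the following.

**(A1)** $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain. The sets $\Pi_i\subset\Omega$ are open, Lipschitz and possibly empty, with pairwise disjoint closures. We put $\Omega_0:=\Omega\setminus\bigcup_i\overline{\Pi_i}$.

**(A2)** The tensor $\mathbb C(\phi)$ and the matrix $F(\phi)\in\mathbb S$ are Lipschitz functions of $\phi\in\Delta$, and $0<c_1\le\mathbb C\le c_2$.

**(A3)** There are vertices $\phi_+,\phi_-,\phi_*$ of $\Delta$ such that:

- the tensors $\mathbb C_\pm:=\mathbb C(\phi_\pm)$ are isotropic, and $\mathbb C_+\ge\kappa$, $\mathbb C_-\le\delta\kappa$ for some $\kappa>0$ and $0<\delta\le1/500$;
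- $F$ vanishes on the edge $[\phi_+,\phi_-]$, and $F_*:=F(\phi_*)\ne0$.

In the microbridge model of Adam et al. (2018), (A3) holds with SiO$_2$, air and SiN, provided that the ersatz stiffness of air is small enough. Linear interpolation of the material tensors is permitted.

We write $\|\cdot\|_{q,U}$ for the norm of $L^q(U)$, omit $U$ when it is the whole domain, and use $(\cdot,\cdot)$ for the $L^2$ product. Positive constants $c,C$ may depend on the data in (A1)–(A3), on $\varepsilon$ and on $\gamma$. Unless stated otherwise, they do not depend on $\alpha$, $y$ or the design. To a design with state $u$ we attach the measure
$$\mu_\varphi(B):=\int_{B\cap\Omega}\big(1+|e(u)|^2\big)dx.$$
Testing (1) with $u$ gives $\mu_\varphi(\mathbb R^d)\le C$.

Let $\tilde u=S(\tilde\varphi)$ and $w=\tilde u-u$. For all $v\in H_0^1(\Omega,\mathbb R^d)$, subtraction gives

$$\int_\Omega\mathbb C(\tilde\varphi)e(w):e(v)\,dx=\int_\Omega\big[(\mathbb C(\varphi)-\mathbb C(\tilde\varphi))e(u)+F(\tilde\varphi)-F(\varphi)\big]:e(v)\,dx,\tag{3}$$

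$$\int_\Omega\mathbb C(\varphi)e(w):e(v)\,dx=\int_\Omega\big[(\mathbb C(\varphi)-\mathbb C(\tilde\varphi))e(\tilde u)+F(\tilde\varphi)-F(\varphi)\big]:e(v)\,dx.\tag{4}$$

Taking $v=w$ in (3), we obtain

$$\|e(\tilde u-u)\|_2\le C\big\||\tilde\varphi-\varphi|(1+|e(u)|)\big\|_2\le C\mu_\varphi(\{\tilde\varphi\neq\varphi\})^{1/2}.\tag{5}$$

**Lemma 1** *Under (A1) and (A2), problem (2) has a global minimizer.*

*Proof* The admissible set is nonempty by (A1), and the first two terms of $\mathscr J_y$ are bounded on it. Hence $\mathscr R$ is bounded along an infimizing sequence. A subsequence converges almost everywhere to an admissible design, and $\mathscr R$ is lower semicontinuous along it. By (5), dominated convergence and Korn's inequality, the states converge strongly in $H_0^1$. □

### 3.2 Higher integrability

We need the dependence of the Meyers exponent on the contrast. The argument uses the Cayley transform, as in Eyre and Milton (1999); see Iwaniec and Sbordone (2001) for scalar equations.

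**Lemma 2** *Assume (A1) and (A2). There is $c_\Omega\in(0,1/6]$, depending only on $\Omega$, with the following property. Define $q_0$ and $a_0$ by*
$$\frac12-\frac1{q_0}=\frac{a_0}d=c_\Omega\sqrt{c_1/c_2}.$$
*Let $\mathbb A$ be a measurable tensor field with $c_1\le\mathbb A\le c_2$, and let $G$ be $\mathbb S$-valued. Then solutions of $\operatorname{div}(\mathbb Ae(v)-G)=0$ satisfy*

$$\|e(v)\|_{q_0,\Omega}\le C\|G\|_{q_0,\Omega}\quad\text{if }v\in H_0^1(\Omega,\mathbb R^d),\tag{6}$$

$$\|e(v)\|_{q_0,B_1}\le C\big(\|e(v)\|_{2,B_2}+\|G\|_{q_0,B_2}\big)\quad\text{if }v\in H^1(B_2,\mathbb R^d).\tag{7}$$

*In particular, the strains of all designs are bounded in $L^{q_0}(\Omega)$. In case (GL) with $d=3$, the mapping $S:\mathscr G_{ad}\to H_0^1$ is Hölder continuous with exponent $2a_0$ with respect to the $H^1$ norm.*

*Proof* Let $P$ be the orthogonal projection of $L^2(\Omega,\mathbb S)$ onto $\{e(v)\mid v\in H_0^1\}$. It is bounded on $L^{\bar q}$ for some $\bar q\in(2,3]$. This is the $W^{1,q}$ estimate of Herzog et al. (2011, Theorem 1.1) for the identity tensor. The reflection $R:=2P-I$ has norm one on $L^2$ and norm at most $M$ on $L^{\bar q}$. We choose $\bar q$ and $M\ge3$ so that this also holds on $B_2$.

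Put $k:=\sqrt{c_1/c_2}$ and $c_\Omega:=(1/2-1/\bar q)/\log M$. By the Riesz–Thorin theorem, $R$ has norm at most $\exp(k)$ on $L^{q_0}$. With $c_*:=\sqrt{c_1c_2}$, the tensor $\mathbb K:=(c_*-\mathbb A)(c_*+\mathbb A)^{-1}$ has norm at most $(1-k)/(1+k)\le\exp(-2k)$. Since $Re(v)=e(v)$ and $R(\mathbb Ae(v)-G)=G-\mathbb Ae(v)$, the field $W:=(c_*+\mathbb A)e(v)$ satisfies
$$W=R\mathbb KW+G+RG.$$
The Neumann series for this equation converges in both $L^2$ and $L^{q_0}$, which gives (6).

For (7), subtract a rigid motion so that $\|v\|_{H^1(B_2)}\le C\|e(v)\|_{2,B_2}$, and let $\zeta$ be a cutoff function for $B_1$ in $B_2$. The equation for $\zeta v$ has two additional terms. One is the divergence of a field bounded by $C|v|\in L^6$. The other is a force in $L^2$, which is the divergence of a symmetric field in $H^1\subset L^6$. Thus (6) on $B_2$ gives (7).

Finally, for $d=3$ we have $3/a_0\ge6$. By (5), (6) and the boundedness of $\Delta$,
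$$\|e(\tilde u-u)\|_2\le C\|\tilde\varphi-\varphi\|_{3/a_0}\le C\|\tilde\varphi-\varphi\|_6^{2a_0}\le C\|\tilde\varphi-\varphi\|_{H^1}^{2a_0}.\qquad\square$$

### 3.3 The cost of a local modification

A *modification of $\varphi$ in $B$* is an admissible design that agrees with $\varphi$ outside $B$. Its cost is governed by the adjoint state $p\in H_0^1(\Omega,\mathbb R^d)$, given by
$$\int_\Omega\mathbb C(\varphi)e(p):e(v)\,dx=(\gamma\chi_D\operatorname{div}u-y,\operatorname{div}v)\quad\text{for all }v\in H_0^1(\Omega,\mathbb R^d).$$
We put $\nu_{\varphi,y}(B):=\mu_\varphi(B)+\int_{B\cap\Omega}|e(p)|^2dx$.

**Lemma 3** *Under (A1) and (A2), every modification $\tilde\varphi$ of $\varphi\in\mathscr G_{ad}$ in $B$ satisfies*
$$\mathscr J_y(\tilde\varphi)-\mathscr J_y(\varphi)\le C\mu_\varphi(B)^{1/2}\nu_{\varphi,y}(B)^{1/2}+\alpha\big(\mathscr R(\tilde\varphi)-\mathscr R(\varphi)\big).$$

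*Proof* With $w=\tilde u-u$, the first two terms of (2) change by
$$2\int_\Omega\mathbb C(\varphi)e(w):e(p)\,dx+\gamma\|\operatorname{div}w\|_{2,D}^2.$$
By (4) and (5), the integral is at most $C\mu_\varphi(B)^{1/2}\|e(p)\|_{2,B}$. By (5), the last term is at most $C\mu_\varphi(B)$. □

## 4 Concentration of strain

Throughout this section we assume (A1)–(A3) and consider either (P) with $d\in\{2,3\}$ or (GL) with $d=3$. We put $\beta:=\sqrt{30\delta}$.

A *pattern* is a function $\psi:\mathbb R^d\to[\phi_+,\phi_-]$ that equals $\phi_+$ outside a compact set. In case (GL) it is required to be smooth. In case (P) it is required to have bounded variation and only the values $\phi_\pm$.

Suppose that a copy of $\psi$, scaled by $\ell\le1$, is placed in a region filled with $\phi_+$. Then $\mathscr R$ increases by at most $C(\psi)\ell$, because perimeter scales like $\ell^{d-1}$ and Dirichlet energy like $\ell^{d-2}$. This scaling is the reason for excluding (GL) with $d=2$.

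### 4.1 A laminate with a soft mode

We recall the following facts on H-convergence of tensor fields with $c_1\le\mathbb A\le c_2$; see Francfort and Murat (1986) and Allaire (2002, Chaps. 1, 2).

**(H1)** H-convergence is metrizable, sequentially compact and local. It is implied by convergence almost everywhere. If $\mathbb A_j$ H-converges to $\mathbb A$, $v_j\rightharpoonup v$ in $H^1$ and $\operatorname{div}\mathbb A_je(v_j)=0$, then $\operatorname{div}\mathbb Ae(v)=0$.

**(H2)** Let $\mathscr K$ be the set of constant H-limits of fields with values in $\{\mathbb C_+,\mathbb C_-\}$. It is invariant under orthogonal changes of frame. Every measurable $\mathscr K$-valued field is an H-limit of such two-valued fields.

**(H3)** If $\mathbb A(t)$ is 1-periodic and $n\ne0$, then $\mathbb A(jx\cdot n)$ H-converges to a constant tensor $\mathbb A^*$, the laminate with normal $n$. Let $\langle\cdot\rangle$ denote the mean over a period and $\odot$ the symmetrized tensor product. Then
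$$\mathbb A^*[\langle E\rangle]\le\langle\mathbb A[E]\rangle,\qquad(\mathbb A^*)^{-1}[\langle\Sigma\rangle]\le\langle\mathbb A^{-1}[\Sigma]\rangle$$
for periodic $\mathbb S$-valued fields such that $E(t)-\langle E\rangle$ has the form $\mathbf a(t)\odot n$ and $\Sigma(t)n$ is constant.

It follows that laminates of elements of $\mathscr K$ belong to $\mathscr K$. Let $\mathscr O:=O(2)$ if $d=2$ and $\mathscr O:=SO(3)$ if $d=3$. Let $n_d$ be the last coordinate vector, and set
$$E_0:=\operatorname{diag}(1,\dots,1,1-d/2),\qquad E_r:=n_d\otimes n_d.$$

**Lemma 4** *There is $\mathbb A_0\in\mathscr K$ that is invariant under all elements of $\mathscr O$ fixing $n_d$ and satisfies $\mathbb A_0[E_0]\le\beta^2\mathbb A_0[E_r]$.*

*Proof* We may take $\kappa=1$. All laminates of two tensors below use equal proportions.

For $d=2$, laminate $\mathbb C_-$ and $\mathbb C_+$ with normal $(1,0)$. The result $\mathbb A_0$ is invariant under $x_1\mapsto-x_1$. The strains $2E_0,0$ give $\mathbb A_0[E_0]\le2\delta$, and the stresses $0,2E_r$ give $\mathbb A_0^{-1}[E_r]\le2$. By the Cauchy–Schwarz inequality $\mathbb A_0[E_r]\ge1/2$, and the claim follows.

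For $d=3$, put
$$n=(2,0,-1),\quad n'=(2,0,1),\quad\mathbf t=(1,0,2),\quad\mathbf t'=(1,0,-2),$$
$$E_1:=\tfrac12n\odot n'=\operatorname{diag}(2,0,-\tfrac12),\qquad\Sigma':=\tfrac12\mathbf t\otimes\mathbf t+\operatorname{diag}(0,1,0),\qquad\Sigma'':=\tfrac12\mathbf t'\otimes\mathbf t'.$$
Then $\Sigma'n=0$, $\Sigma''n'=0$ and $\Sigma_0:=\Sigma'+\Sigma''=\operatorname{diag}(1,1,4)$. Moreover,
$$|E_1|^2=\tfrac{17}4,\qquad|\Sigma'|^2=\tfrac{29}4,\qquad|\Sigma'+2\Sigma''|^2=\tfrac{165}4.$$
We laminate four times.

1. Let $\mathbb A_1$ be the laminate of $\mathbb C_-$ and $\mathbb C_+$ with normal $n$. The strains $4E_1,0$ and the stresses $0,2\Sigma'$ give $\mathbb A_1[2E_1]\le34\delta$ and $\mathbb A_1^{-1}[\Sigma']\le29/2$.
2. Let $\mathbb A_2$ be the laminate of $\mathbb A_1$ and $\mathbb C_+$ with normal $n'$. The strains $2E_1,0$ and the stresses $\Sigma',\Sigma'+2\Sigma''$ give $\mathbb A_2[E_1]\le17\delta$ and $\mathbb A_2^{-1}[\Sigma_0]\le223/8<28$.
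3. A quarter turn about $n_3$ fixes $\Sigma_0$ and maps $E_1$ to $E_2:=\operatorname{diag}(0,2,-\frac12)$. We have $E_1+E_2=2E_0$ and $E_1-E_2=(2,-2,0)\odot(1,1,0)$. Let $\mathbb A_3$ be the laminate of $\mathbb A_2$ and its rotated copy with normal $(1,1,0)$. Then $\mathbb A_3[E_0]\le17\delta$ and $\mathbb A_3^{-1}[\Sigma_0]\le28$.
4. Let $\mathbb A(t)$ be $\mathbb A_3$ rotated about $n_3$ by the angle $2\pi t$, and let $\mathbb A_0$ be its laminate with normal $n_3$. A rotation about $n_3$ only shifts $t$, so $\mathbb A_0$ has the required invariance. These rotations fix $E_0$ and $\Sigma_0$, so $\mathbb A_0$ inherits both bounds from $\mathbb A_3$.

Finally, $16=(\Sigma_0:E_r)^2\le28\,\mathbb A_0[E_r]$. Hence $\mathbb A_0[E_0]/\mathbb A_0[E_r]\le119\delta/4<\beta^2$. □

### 4.2 A radial concentrator

Fix a radial function $0\le g\in C_c^\infty(B_1)$ with $\|g\|_2=1$, and put $g_{z,\rho}(x):=\rho^{-d/2}g((x-z)/\rho)$. The next lemma transports dilation from scale 1 to scale $\rho$ and loses only a factor of order $\rho^\beta$ in $L^2$.

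**Lemma 5** *For every $\xi\in(0,1/2)$ there is $C_\xi$ with the following property. Given $\rho_0\in(0,\xi)$, there is a pattern $\psi$, equal to $\phi_+$ outside $B_\xi$, such that*

$$\Big|\int_{B_1}\operatorname{div}v\,dx\Big|\le C_\xi\rho^{-\beta}|(\operatorname{div}v,g_{0,\rho})|+\xi\|e(v)\|_{2,B_1}\tag{8}$$

*for all $\rho\in[\rho_0,\xi]$ and all $v\in H^1(B_1,\mathbb R^d)$ with $\operatorname{div}\mathbb C(\psi)e(v)=0$.*

*Proof* For $0<|x|<\xi$, let $\mathbb A(x)$ be the image of $\mathbb A_0$ under any $Q\in\mathscr O$ with $Qn_d=x/|x|$. Elsewhere put $\mathbb A=\mathbb C_+$. By Lemma 4 this field is well defined, $\mathscr K$-valued and $\mathscr O$-equivariant.

We first prove (8), without its last term, for solutions of $\operatorname{div}\mathbb Ae(v)=0$. Averaging $Q^\top v(Qx)$ over $\mathscr O$ preserves the equation and both integrals. We may therefore assume that $v=f(r)x/r$, where $r=|x|$.

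Write $f(r)=r^{1-d/2}H(\log r)$. In a frame whose last vector is radial,
$$e(v)=r^{-d/2}(H'E_r+HE_0).$$
Radial test functions in $B_\xi$ thus give $\mathbb A_0[E_r]H''=\mathbb A_0[E_0]H$, since the mixed term in the energy is a total derivative. Put $\beta_0:=(\mathbb A_0[E_0]/\mathbb A_0[E_r])^{1/2}\in(0,\beta]$. As $e(v)\in L^2$, we have $H(\log r)=H_0r^{\beta_0}$ for $r<\xi$, with a constant $H_0$. Hence $\operatorname{div}v=H_0(\beta_0+d/2)r^{\beta_0-d/2}$ in $B_\xi$, and
$$|(\operatorname{div}v,g_{0,\rho})|\ge c|H_0|\rho^\beta\quad\text{for }\rho\le\xi.$$
On $(\xi,1)$, the function $f$ solves a regular linear equation of second order. Its Cauchy data at $\xi$ are fixed multiples of $H_0$, by continuity of the displacement and the traction. Thus $|f(1)|\le C(\xi)|H_0|$. Since $\int_{B_1}\operatorname{div}v\,dx=|\partial B_1|f(1)$, the estimate follows, with a constant $C_\xi$ that does not involve $\rho_0$.

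Every field on $B_\xi$ with values in $\{\mathbb C_+,\mathbb C_-\}$ is an almost everywhere limit of fields $\mathbb C(\psi)$, where the $\psi$ are patterns equal to $\phi_+$ outside $B_\xi$. By (H1) and (H2), there are such patterns $\psi_j$ for which $\mathbb C(\psi_j)$ H-converges to $\mathbb A$ in $B_1$.

Suppose that (8) fails for every $\psi_j$, say for $v_j$ and $\rho_j$. Normalize $\|e(v_j)\|_{2,B_1}=1$ and subtract rigid motions. Along a subsequence, $v_j\rightharpoonup v$ in $H^1$ and $\rho_j\to\rho\in[\rho_0,\xi]$. Then $\operatorname{div}\mathbb Ae(v)=0$ and
$$\Big|\int_{B_1}\operatorname{div}v\,dx\Big|\ge C_\xi\rho^{-\beta}|(\operatorname{div}v,g_{0,\rho})|+\xi,$$
which contradicts the first part of the proof. □

### 4.3 Choice of the location

In view of Lemma 3, the concentrator should be placed where the adjoint state carries no larger a share of its energy than the state does.

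**Lemma 6** *There is $A\ge1$, depending only on $d$, with the following property. Let $\mu,\nu$ be finite Borel measures on $\mathbb R^d$, and let $r,L>0$ and $\sigma\in(0,1]$. Assume that $\mu(B_r(\bar x))>0$ and that $\nu(B_r(x))\le L$ for all $x$. Then there are $x\in\mathbb R^d$ and $\eta\ge\sigma^d$ such that, with $\ell=\sigma r$,*
$$\mu(B_{2\ell}(x))\le A\mu(B_\ell(x)),\qquad\mu(B_\ell(x))\ge\frac\eta A\mu(B_r(\bar x)),\qquad\nu(B_\ell(x))\le\eta L,$$
$$|x-\bar x|\le2r\log\frac{A\,\mu(\mathbb R^d)}{\sigma^d\mu(B_r(\bar x))}.$$

*Proof* Put $\omega(x):=\exp(-|x-\bar x|/r)$ and $M:=\int\omega\,d\mu\ge\mu(B_r(\bar x))/3$. Covering $\mathbb R^d$ by a lattice of balls of radius $r$ gives $\int\omega\,d\nu\le CL$. Define
$$X(x):=\frac{\mu(B_{2\ell}(x))}M+\frac{\nu(B_\ell(x))}L+\sigma^d\omega(x)^{-1/2}.$$
The weight $\omega$ changes by a bounded factor over a distance $2\ell$. Fubini's theorem therefore yields, with dimensional constants,
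$$\int\omega X\,dx\le C\ell^d,\qquad\int\omega(x)\frac{\mu(B_\ell(x))}M\,dx\ge c\ell^d.$$
Hence, for a dimensional constant $A'\ge1$, some $x$ satisfies $X(x)\le A'\mu(B_\ell(x))/M=:\eta$. All assertions follow with $A=3A'$. For the last one, use $\sigma^d\omega(x)^{-1/2}\le\eta\le A\mu(\mathbb R^d)/\mu(B_r(\bar x))$. □

We call $B_\ell(x)$ a *doubling ball* for $\varphi$ if $\ell\le1$, $B_{2\ell}(x)\subset\Omega_0$ and $\mu_\varphi(B_{2\ell}(x))\le A\mu_\varphi(B_\ell(x))$.

### 4.4 Insertion into an arbitrary design

The concentrator requires a homogeneous region with nonzero dilation, whereas a given design may be rough and its strain may be a pure shear. The next lemma creates such a region.

**Lemma 7** *There are $s,c,C>0$ with the following property. If $B=B_\ell(x)$ is a doubling ball for $\varphi\in\mathscr G_{ad}$, then there are modifications $\varphi^1,\varphi^2$ of $\varphi$ in $B$, with states $u^1,u^2$, such that:*

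*(i) $\mathscr R(\varphi^i)\le\mathscr R(\varphi)+C\ell$ for $i=1,2$.*

*(ii) $\|e(u^2-u^1)\|_2\ge c\mu_\varphi(B)^{1/2}$. In case (GL), also $\|\varphi^2-\varphi^1\|_{H^1}\le C\ell^{1/2}$.*

*(iii) For some $i\in\{1,2\}$ there is a ball $B_{s\ell}(z)\subset B$ on which $\varphi^i=\phi_+$, and $|\operatorname{div}u^i(z)|\ge c\ell^{-d/2}\mu_\varphi(B)^{1/2}$.*

*Proof* Rescale $B$ to $B_1$ and divide displacements by $\ell$. This preserves the strains and the constant in (5). Put $\mathscr E:=\ell^{-d/2}\mu_\varphi(B)^{1/2}\ge1$.

We apply (5) in both directions, and use the doubling property and (7). The state $\tilde u$ of any modification in $B_1$ then satisfies

$$\|e(\tilde u)\|_{q_0,B_1}\le C\mathscr E,\qquad\mathscr E\le C_1\big(1+\|e(\tilde u)\|_{2,B_1}\big).\tag{9}$$

*Step 1: a homogeneous region.* Let $h>0$ be small. In case (P), set $\varphi^1=\phi_+$ in $B_1$. In case (GL), set
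$$\varphi^1:=\phi_++\min\Big\{1,\frac{\zeta_h}{|\varphi-\phi_+|}\Big\}(\varphi-\phi_+),\qquad\zeta_h(x):=\frac2h(|x|-1+h)_+.$$
This function has values in $\Delta$. It equals $\phi_+$ in $B_{1-h}$ and $\varphi$ outside $B_1$. Splitting $\varphi-\phi_+$ into length and direction shows that $|\nabla\varphi^1|^2\le|\nabla\varphi|^2+|\nabla\zeta_h|^2$.

If $\mathscr E\ge2C_1$, put $Z:=B_1$. By (9),

$$\|e(u^1)\|_{2,Z}\ge c\mathscr E,\tag{10}$$

with $c$ independent of $h$.

If $\mathscr E<2C_1$, put $Z:=B_1\setminus\overline{B_{1/2}}$ and redefine $\varphi^1:=\phi_*$ in $B_{1/2}$. In case (GL), interpolate linearly in $|x|$ between $\phi_*$ and $\phi_+$ on $B_{1/2+h}\setminus B_{1/2}$. Test (1) with $\zeta F_*x$, where $\zeta\in C_c^\infty(B_1)$ is fixed and equals 1 on $B_{1/2}$. Inside $Z$, the prestress vanishes outside a set of measure $Ch$, so
$$\Big|\int_{B_{1/2}}\big(\mathbb C(\phi_*)e(u^1)-F_*\big):F_*\,dx\Big|\le C\|e(u^1)\|_{2,Z}+Ch.$$
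The divergence theorem, followed by the trace and Korn inequalities on $Z$, gives $|\int_{B_{1/2}}e(u^1)dx|\le C\|e(u^1)\|_{2,Z}$. Therefore $|F_*|^2\le C\|e(u^1)\|_{2,Z}+Ch$. Thus (10) holds in this case too, for all small $h$.

The points of $Z$ within distance $2h$ of $\partial Z$ form a set of measure at most $Ch$. By (9), the $L^2$ norm of $e(u^1)$ on this set is at most $Ch^{a_0/d}\mathscr E$. Fix $h$ so that this is less than half the right-hand side of (10). Then there is a ball $B_h(z_1)\subset B_1$ on which $\varphi^1=\phi_+$, and
$$|\bar E|\ge c\mathscr E,\qquad\text{where }\bar E:=e(u^1)(z_1).$$
Move the origin to $z_1$. In $B_h$ the state solves the homogeneous Lamé system. Hence $\operatorname{div}u^1$ is harmonic there, and $|e(u^1)|+|\nabla e(u^1)|\le C\mathscr E$ in $B_{h/2}$.

*Step 2: conversion of shear into dilation.* Fix a pattern $\psi_0$ that equals $\phi_+$ outside the unit ball and for which $\int(\mathbb C_+-\mathbb C(\psi_0))dx$ is positive definite. It suffices to take $\psi_0=\phi_-$ on most of that ball. For $s\le h/8$, let $\varphi^2:=\psi_0(\cdot/s)$ in $B_h$ and $\varphi^2:=\varphi^1$ elsewhere.

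Put $w:=u^2-u^1$ and $\mathbb D:=\mathbb C(\varphi^1)-\mathbb C(\varphi^2)$. The prestress is unchanged and $\mathbb D$ vanishes outside $B_s$. Thus (3) and (5) give
$$\int\mathbb De(u^1):e(w)\,dx\ge0,\qquad\|e(w)\|_2\le Cs^{d/2}\mathscr E.$$
Since $|e(u^1)-\bar E|\le Cs\mathscr E$ in $B_s$, it follows that
$$\int\mathbb De(u^2):\bar E\,dx\ge\int\mathbb De(u^1):\bar E\,dx+\int\mathbb De(w):(\bar E-e(u^1))\,dx\ge(c-Cs)s^d\mathscr E^2.$$
Fix $s$ so that $c-Cs\ge c/2$. From now on, constants may depend on $s$.

Let $\Phi:=\frac12\zeta\,\bar Ex\cdot x$, where now $\zeta\in C_c^\infty(B_{3s})$ equals 1 on $B_{2s}$. By isotropy, $\operatorname{div}(\mathbb C_+\nabla^2\Phi)=\Lambda\nabla\Delta\Phi$ with a constant $\Lambda>0$. Testing (4) for the pair $\varphi^1,\varphi^2$ with $\nabla\Phi$ gives

$$\Lambda\int\operatorname{div}w\,\Delta\Phi\,dx=\int\mathbb De(u^2):\bar E\,dx\ge c\mathscr E^2.\tag{11}$$

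As $|\Delta\Phi|\le C\mathscr E$, we obtain $\|e(w)\|_2\ge c\mathscr E$.

Because $\operatorname{div}u^1$ is harmonic, we may replace $w$ by $u^2$ in (11). In $B_{2s}$ we have $\Delta\Phi=\operatorname{div}u^1(0)$. Using (9), we arrive at
$$c\mathscr E\le|\operatorname{div}u^1(0)|+\max_{2s\le|z|\le3s}|\operatorname{div}u^2(z)|.$$
This proves (iii), since $\varphi^2=\phi_+$ on $B_s(z)$ whenever $2s\le|z|\le3s$.

The numbers $h,s$ and the pattern $\psi_0$ do not depend on $\varphi$ or $B$. Scaling back therefore gives (i) and (ii). □

**Lemma 8** *There are $c_0,\rho_1\in(0,1)$ with the following property. For every $\rho_0\in(0,\rho_1)$ there is $K=K(\rho_0)$ such that, whenever $B=B_\ell(x)$ is a doubling ball for $\varphi\in\mathscr G_{ad}$, some modification $\tilde\varphi$ of $\varphi$ in $B$ and some ball $B_{\rho_1\ell}(z)\subset B$ satisfy*
$$\mathscr R(\tilde\varphi)\le\mathscr R(\varphi)+K\ell,\qquad|(\operatorname{div}S(\tilde\varphi),g_{z,\rho\ell})|\ge c_0\rho^\beta\mu_\varphi(B)^{1/2}\quad\text{for all }\rho\in[\rho_0,\rho_1].$$

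*Proof* Rescale as before, and take $\varphi^i$ and $B_s(z)$ from Lemma 7(iii). The mean value property and interior estimates give
$$\Big|\int_{B_s(z)}\operatorname{div}u^i\,dx\Big|\ge c\mathscr E,\qquad|e(u^i)|\le C\mathscr E\ \text{ in }B_{s/2}(z).$$
Let $\xi\in(0,1/2)$ and $\rho_0<\rho_1:=s\xi$. Take the pattern $\psi$ of Lemma 5 for $\xi$ and $\rho_0/s$. Define $\tilde\varphi:=\psi((\cdot-z)/s)$ in $B_s(z)$ and $\tilde\varphi:=\varphi^i$ elsewhere.

By (5), $\|e(\tilde u-u^i)\|_2\le C\xi^{d/2}\mathscr E$. There is no prestress in $B_s(z)$, so (8) applies to $\tilde u$ in this ball. Together with (9), it gives
$$c\mathscr E\le C(\xi^{d/2}+\xi)\mathscr E+CC_\xi\rho^{-\beta}|(\operatorname{div}\tilde u,g_{z,\rho})|\quad\text{for }\rho\in[\rho_0,\rho_1].$$
Here $c$ and $C$ do not depend on $\xi$ or $\psi$. We can therefore fix $\xi$, independently of $\rho_0$, so that the first term on the right is at most $c\mathscr E/2$. Scaling back proves the lower bound. The bound on $\mathscr R$ follows from Lemma 7(i), because $\psi$ now depends only on $\rho_0$. □

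It is essential below that $c_0$ does not depend on $\rho_0$. No information on the size of $K(\rho_0)$ is needed.

## 5 Singular optimal designs

Put $b:=11\sqrt\delta$. Then $2\beta<b<1/2$.

### 5.1 Loss of integrability

**Theorem 1** *Assume (A1)–(A3), and consider (P) with $d\in\{2,3\}$ or (GL) with $d=3$. Let $\gamma\in\mathbb R$ and $y_0\in L^\infty(\Omega)$, and let $B^*\subset\Omega_0$ be an open ball. Then there are $a,C>0$ such that, for every $\alpha>0$, there exist $x_*\in B^*$ and $y\in L^2(\Omega)$ with the following properties.*

*The function $y-y_0$ is supported in $B^*$, is smooth away from $x_*$, and satisfies $\|y-y_0\|_2\le C(\alpha^a+\alpha)$. For the state $u$ of every global minimizer of (2), and every neighborhood $U\subset\Omega$ of $x_*$:*

*(i) $\operatorname{div}u\notin L^{q_1}(U)$, where $1/2-1/q_1=11\sqrt\delta/d$.*

*(ii) If $d=3$, then $u\notin L^\infty(U)$. If $d=2$, then $u\notin C^{0,\lambda}(U)$ for any $\lambda>11\sqrt\delta$.*

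*Proof* In this proof, constants may also depend on $\|y_0\|_\infty$. Put $\tau:=b/2-\beta>0$ and fix $a>0$ with

$$a\le\frac{a_0}2,\qquad a\Big(1+\frac b{2a_0}\Big)\le\frac\tau2.\tag{12}$$

Since $a_0\le1/2$, we have $a+b<1$. We shall choose $\sigma\in(0,1/2]$, $r_0\in(0,1]$ and $T\ge1$, in this order. The constants $c,C$ in Steps 2 and 3 are independent of these three numbers and of the index $k$.

*Step 1: the induction.* Let $x_0$ be the center of $B^*$. We construct points $x_k$, radii $r_k$ and functions $g_k=\pm g_{x_k,r_k}$ for $k\ge1$. We write
$$t_k:=Tr_k^a,\qquad m_k:=r_0^{d/2}(r_k/r_0)^b,\qquad y_k:=y_0+\sum_{j=1}^kt_jg_j,\qquad V_k:=\min\mathscr J_{y_k}.$$
The construction will ensure that

$$r_{k+1}\le r_k/2,\qquad B_{r_{k+1}}(x_{k+1})\subset B_{\sqrt{r_k}}(x_k),\qquad V_{k+1}\le V_k-2t_{k+1}m_{k+1}.\tag{13}$$

All the balls $B_{\sqrt{r_k}}(x_k)$ then lie in $B_{4\sqrt{r_0}}(x_0)$, whose closure is contained in $B^*$ for small $r_0$.

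Suppose that the construction has reached the index $k\ge0$. Let $\varphi_k$ minimize $\mathscr J_{y_k}$, let $u_k$ be its state, and put $\mu:=\mu_{\varphi_k}$ and $\nu:=\nu_{\varphi_k,y_k}$. If $k\ge1$, then
$$V_{k-1}-2t_k(\operatorname{div}u_k,g_k)\le\mathscr J_{y_k}(\varphi_k)=V_k\le V_{k-1}-2t_km_k.$$
Thus $(\operatorname{div}u_k,g_k)\ge m_k$, and consequently

$$\mu(B_{r_k}(x_k))\ge m_k^2/d\ge r_k^d/d.\tag{14}$$

For $k=0$, (14) holds because $\mu$ dominates Lebesgue measure on $\Omega$.

*Step 2: selection of a ball.* We have $\|g_j\|_{q_0}=Cr_j^{-a_0}$. The numbers $t_jr_j^{-a_0}$ are at least one and grow by a factor of at least $2^{a_0/2}$ at each step. Hence $1+\|y_k\|_{q_0}\le Ct_kr_k^{-a_0}$. Applying (6) to the state and to the adjoint state, and then Hölder's inequality, gives

$$\nu(B_R(x))\le C(R/r_k)^{2a_0}t_k^2\quad\text{for all }x\in\mathbb R^d,\ R>0.\tag{15}$$

Apply Lemma 6 with $\bar x=x_k$, $r=r_k$ and $L=Ct_k^2$. We obtain a ball $B=B_\ell(x)$ with $\ell=\sigma r_k$, and a number $\eta\ge\sigma^d$. By (14),
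$$|x-x_k|\le2r_k\log(C\sigma^{-d}r_k^{-d}).$$
There is therefore $r_*\in(0,1]$, depending on $\sigma$ and $B^*$ but not on $\alpha$, $T$ or $k$, such that $r_0\le r_*$ implies
$$B_{2\ell}(x)\subset B_{\sqrt{r_k}}(x_k)\subset\overline{B_{4\sqrt{r_0}}(x_0)}\subset B^*.$$
In particular, $B$ is a doubling ball for $\varphi_k$.

Define $\rho$ by $\rho^b=\min\{\eta,\sigma^{2a_0}\}$. Lemma 6, (14) and (15) with $R=\ell$ give

$$\rho_0:=\sigma^{d/b}\le\rho\le\sigma^{2a_0/b},\qquad\mu(B)\ge c\rho^bm_k^2,\qquad\nu(B)\le C\rho^bt_k^2.\tag{16}$$

*Step 3: comparison.* Let $\sigma$ be so small that $\sigma^{2a_0/b}<\rho_1$. Apply Lemma 8 to $\varphi_k$ and $B$, obtaining $\tilde\varphi$ and $z$. Set $x_{k+1}:=z$ and $r_{k+1}:=\rho\sigma r_k$. The first two conditions in (13) then hold. Choose the sign of $g_{k+1}$ so that $(\operatorname{div}S(\tilde\varphi),g_{k+1})>0$.

We use $\tilde\varphi$ as a competitor for $\mathscr J_{y_{k+1}}$. By Lemmas 3 and 8 and by (16),

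$$V_{k+1}\le V_k+\big(C\rho^{b/2}t_k-2c_0\rho^\beta t_{k+1}\big)\mu(B)^{1/2}+\alpha Kr_k.\tag{17}$$

Since $\sigma\ge\rho^{b/(2a_0)}$, (12) gives $t_k=(\rho\sigma)^{-a}t_{k+1}\le\rho^{-\tau/2}t_{k+1}$. Also $m_{k+1}\le\rho^bm_k$. Hence
$$C\rho^{b/2}t_k\le C\rho^{\tau/2}\rho^\beta t_{k+1},\qquad c_0\rho^\beta\mu(B)^{1/2}\ge c\rho^{b-\tau}m_k\ge c\rho^{-\tau}m_{k+1}.$$
Now fix $\sigma$ so small that $C\rho^{\tau/2}\le c_0$ and $c\rho^{-\tau}\ge3$ for all $\rho\le\sigma^{2a_0/b}$. This also fixes $\rho_0$, $K$ and $r_*$. Inequality (17) becomes
$$V_{k+1}\le V_k-3t_{k+1}m_{k+1}+\alpha Kr_k.$$

It remains to absorb the last term. As $a+b<1$ and $d\le3$,
$$t_{k+1}m_{k+1}=Tr_0^{a+d/2}\Big(\frac{r_{k+1}}{r_0}\Big)^{a+b}\ge Tr_0^{a+1/2}\sigma\rho_0r_k.$$
We choose
$$r_0:=\min\{r_*,\alpha\},\qquad T:=\max\big\{1,\ \alpha K(\sigma\rho_0)^{-1}r_0^{-a-1/2}\big\}.$$
Then $\alpha Kr_k\le t_{k+1}m_{k+1}$, and the induction is complete.

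*Step 4: passage to the limit.* By (13), the points $x_k$ converge to some $x_*\in B^*$, and the supports of the $g_k$ shrink to this point. Put $y:=y_0+\sum_{j\ge1}t_jg_j$. The sum is locally finite away from $x_*$. With constants independent of $\alpha$,
$$\|y-y_0\|_2\le\sum_{j\ge1}t_j\le CTr_0^a\le C\big(r_0^a+\alpha r_0^{-1/2}\big)\le C(\alpha^a+\alpha).$$

The states are bounded in $H_0^1$, so $\mathscr J_{y_k}\to\mathscr J_y$ uniformly on $\mathscr G_{ad}$. Hence $V_k\to\min\mathscr J_y$. Let $\varphi$ be any global minimizer of $\mathscr J_y$, with state $u$. For every $k$, summing (13) gives
$$V_k-2\sum_{j>k}t_j(\operatorname{div}u,g_j)\le\mathscr J_y(\varphi)\le V_k-2\sum_{j>k}t_jm_j.$$
It follows that

$$(\operatorname{div}u,g_j)\ge m_j=r_0^{d/2-b}r_j^b\quad\text{for infinitely many }j.\tag{18}$$

For these $j$, Hölder's inequality gives $m_j\le Cr_j^b\|\operatorname{div}u\|_{q_1,B_{r_j}(x_j)}$. The norms on the right are thus bounded away from zero, although the balls shrink to $x_*$. This proves (i).

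Integrating by parts in (18), we find that the essential oscillation of $u$ on $B_{r_j}(x_j)$ is at least $cr_0^{d/2-b}r_j^{b+1-d/2}$. Since $b<1/2$, this proves (ii). □

**Remark 1** Suppose that $c_1/c_2$ is comparable to $\delta$. This is the case if the tensors are interpolated linearly, the solids are fixed, and air is modelled by $\delta$ times a fixed tensor. Then $q_0-2$ and $q_1-2$ are both comparable to $\sqrt\delta$. For optimal designs with $L^2$ data, Lemma 2 can therefore be improved by at most a constant factor in $q_0-2$.

### 5.2 Sensitivity near an optimal design

**Theorem 2** *Assume (A1)–(A3) and consider (GL) with $d=3$. Let $y$ be the function constructed in Theorem 1, and let $\varphi$ be a global minimizer of (2). Then, for every $\lambda>22\sqrt\delta$ and every $H^1$-neighborhood $\mathscr U$ of $\varphi$,*
$$\sup\left\{\frac{\|S(\varphi^2)-S(\varphi^1)\|_{H^1}}{\|\varphi^2-\varphi^1\|_{H^1}^\lambda}\ \middle|\ \varphi^1,\varphi^2\in\mathscr U\cap\mathscr G_{ad},\ \varphi^1\ne\varphi^2\right\}=\infty.$$

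*Proof* For the indices in (18), we have $\mu_\varphi(B_{r_j}(x_j))\ge m_j^2/3$. Apply Lemma 6 with $\mu=\mu_\varphi$, $\nu=0$ and $\sigma=1$. It gives balls $B^j$ of radius $r_j$ whose centers tend to $x_*$ and which satisfy $\mu_\varphi(B^j)\ge cm_j^2$. For large $j$ they are doubling balls.

Let $\varphi_j^1,\varphi_j^2$ be the modifications from Lemma 7. By part (i) of that lemma,
$$\int_{B^j}|\nabla\varphi_j^i|^2dx\le\int_{B^j}|\nabla\varphi|^2dx+Cr_j\to0,$$
so both sequences converge to $\varphi$ in $H^1$. By part (ii), their quotient in the statement is at least $cm_jr_j^{-\lambda/2}$. This tends to infinity because $\lambda>2b$. □

Since $22\sqrt\delta<1$, no extension of $S$ to $H^1(\Omega,\mathbb R^N)$ is locally Lipschitz or continuously Fréchet differentiable near $\varphi$. The corresponding assertions of Adam et al. (2018, Lemmas 2 and 4) therefore do not extend to three dimensions. In the situation of Remark 1, Lemma 2 and Theorem 2 show that the best Hölder exponent of $S$ is comparable to $\sqrt\delta$.

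## 6 Conclusions

For high-contrast materials satisfying (A3) and square integrable data, global minimizers can lose strain integrability at the same order $\sqrt\delta$ as the worst admissible designs. This holds for perimeter regularization in two and three dimensions and for phase-field regularization in three dimensions. In particular, the restriction to planar cross-sections is essential for the $H^1$ sensitivity theory, even near optimal designs.

Two questions are not settled here. The constants in front of $\sqrt\delta$ in the upper and lower bounds do not match. Moreover, our function $y$ is unbounded near $x_*$, and we do not know whether bounded data can produce the same loss.

## Appendix

The next lemma shows that Theorem 1 cannot hold for (GL) with $d=2$, and that for (GL) with $d=3$ some assumption on the contrast is necessary. The proof is a standard comparison argument.

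**Lemma 9** *Assume (A1) and (A2), and let $\varphi$ be a global minimizer of (2) in case (GL), with any $y\in L^2(\Omega)$. Suppose that $d=2$, or that $d=3$ and $c_2/c_1-1$ is below a suitable absolute constant. Then $\varphi$ and $e(u)$ are locally Hölder continuous in $\Omega_0$.*

*Proof* Constants may now depend on $\alpha$, $y$ and the distance to $\partial\Omega_0$. For concentric balls $B_\rho\subset B_r\subset\Omega_0$ with $r\le1$, put
$$U(r):=\mu_\varphi(B_r)^{1/2},\qquad W(r):=\int_{B_r}|\nabla\varphi|^2dx.$$

If $d=2$, then (6) gives $U(r)\le Cr^{a_0}$. If $d=3$, compare $u$ with the solution of $\operatorname{div}e(v)=0$ in $B_r$ that has the same boundary values. This gives
$$U(\rho)\le\big(C_0(\rho/r)^{3/2}+c_2/c_1-1\big)U(r)+Cr^{3/2},$$
with an absolute constant $C_0$. For small $c_2/c_1-1$, iteration (Giaquinta 1983, Chap. III, Lemma 2.1) yields $U(r)\le Cr^{5/4}$. In both cases $U(r)\le Cr^{d-2+2\lambda}$ for some $\lambda\in(0,1)$.

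Let $\tilde\varphi$ be the harmonic replacement of $\varphi$ in $B_r$. It is admissible because $\Delta$ is convex. The first two terms of (2) are Lipschitz in $u$ on bounded subsets of $H_0^1$. Minimality and (5) therefore give
$$\int_{B_r}|\nabla(\varphi-\tilde\varphi)|^2dx=\int_{B_r}\big(|\nabla\varphi|^2-|\nabla\tilde\varphi|^2\big)dx\le C\big(U(r)+r^d\big).$$
Hence $W(\rho)\le2(\rho/r)^dW(r)+Cr^{d-2+2\lambda}$, and a second iteration gives $W(r)\le Cr^{d-2+2\lambda}$. By Morrey's Dirichlet growth theorem, $\varphi\in C^{0,\lambda}_{loc}(\Omega_0)$. The interior Schauder estimate for (1) then gives the same for $e(u)$. □
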